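\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\tm}{t_{\rm mix}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\pr}{pr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{How Much Can Graph Jumps Slow Down\\ Markov Chain Monte Carlo?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate posterior samples are often used to add large jumps to a Markov chain. In the graph-accelerated sampler of Duan and Bhattacharya, the jumps follow a graph on $m$ such samples. The supporting theory compares conductances, and leaves the mixing times themselves uncompared. In this article, we determine how much slower the accelerated chain can be. Suppose that the baseline chain mixes in $T$ steps from every starting point, that jumps are attempted with probability $w\le 1/2$, and that the proposal attached to each node does not depend on the current state. For a reversible baseline, the accelerated chain mixes in $O[T\{1+m\log(1+wT)\}]$ steps, for every target, dimension, graph and choice of samples. An example attains this order whenever $wT$ is large and $\log m\le\sqrt{wT}$, although its jumps raise the conductance by a factor of order $wT$. For a lazy non-reversible baseline, one node and $w=1/2$, the worst case is $T^{4/3}$ up to logarithmic factors. With state-dependent proposals along lines, the slowdown can be exponential in $wT$.
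\end{abstract}

\noindent{\it Keywords:} Conductance, Independence Sampler, Mixture Transition Kernel, Poisson Equation, Sensitivity of Mixing Time.

\section{Introduction}

Markov chain Monte Carlo algorithms with local moves often take a long time to travel between distant regions of a posterior distribution. A standard remedy is to mix the local kernel with a global Metropolis--Hastings step \citep{tierney}. Fast approximate inference has made global proposals easy to obtain. For example, \citet{gabrie} and \citet{samsonov} draw them from a normalizing flow, while \citet{duan} connect $m$ approximate samples by a graph and propose jumps between nearby nodes of that graph.

The quality of the approximation is usually unknown, so one would like to know what the jumps can cost. \citet[Theorem~2]{duan} show that jumps which increase the flow across the bottlenecks of the baseline kernel can increase the conductance. This improves the upper bound on mixing time of \citet{ls}. As their Remark~4 points out, however, comparing two upper bounds does not compare the two chains.

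The general comparison tools leave a wide gap. Suppose that the baseline mixes in $T$ steps and that jumps are attempted with probability $w$. Waiting for $T$ consecutive baseline steps, as in \citet{tierney}, gives a mixing time of order at most $T(1-w)^{-T}$. For reversible kernels, the mixture inherits a spectral gap \citep{rr}. Turning the gap into a mixing time costs a factor $\log M$, with $M$ the largest ratio of the initial density to the posterior density. This factor often grows with the dimension, and it is infinite for a point start in a continuous space. The rates of \citet{samsonov} for local--global kernels assume locally bounded importance weights with finite variance, and hence depend on the quality of the proposal.

On the other hand, mixing times are known to be sensitive to perturbation. On a bounded-degree graph, changing the edge weights by bounded factors can multiply the mixing time by the logarithm of the number of vertices \citep{dp,hp}. For a non-reversible walk, changing the holding probabilities can raise it from $T$ to $T^{4/3}$ \citep{bps}, and averaging over a group can raise it to $T^2$ \citep{cw}. These examples suggest that a useful guarantee must exploit the form of the jumps.

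Our goal is to find the best such guarantee, for $w\le1/2$. When the proposal attached to each node does not depend on the current state and the baseline is reversible, we show that the slowdown is at most of order $1+m\log(1+wT)$. No assumption is made on the target or on the accuracy of the approximation. The order is attained when $wT$ is large and $\log m\le\sqrt{wT}$, even by jumps that greatly improve the conductance. In particular, mixing a reversible chain equally with an independence sampler has worst-case mixing time of order exactly $T\log T$. For lazy non-reversible chains, the same worst case is $T^{4/3}$ up to logarithms. For proposals along state-dependent lines, the slowdown can be exponential. The main idea behind the upper bounds is that the accepted jumps can be described by $O\{m\log(1+wT)\}$ regeneration distributions, and that each of these can delay the chain by only $O(T)$ steps.

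\section{Method}

Let $\pi$ be the posterior distribution and $\Pi$ its density, and let $\Theta=\{\Pi>0\}\subseteq\mathbb R^p$. The baseline $\K$ is a Markov kernel on $\Theta$ with invariant distribution $\pi$. We write $C$ and $c$ for positive universal constants that may change from line to line, and $T$ for a positive integer.

\subsection{Graph-accelerated Markov Chain Monte Carlo}

We recall the algorithm of \citet{duan}. Let $\beta^1,\ldots,\beta^m$ be approximate samples, treated as fixed, and let $G$ be an undirected graph on $\{1,\ldots,m\}$. Write $B(j;r)$ for the set of nodes within graph distance $r$ of $j$, and $\mathbb N(x)$ for the index of the sample nearest to $x$, with ties broken by index. The accelerated kernel is
\[
\R=w\Q+(1-w)\K,\qquad 0<w\le 1/2.
\]
The restriction on $w$ is in force throughout. From $x$, the graph jump $\Q$ sets $j=\mathbb N(x)$, draws $i$ uniformly from $B(j;r)$, draws $y$ from a relaxation density $F_i$, and accepts $y$ with probability
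\[
\min\bigg\{1,\frac{\Pi(y)|B(i;r)|^{-1}F_j(x)}{\Pi(x)|B(j;r)|^{-1}F_i(y)}\bigg\}1\{\mathbb N(y)=i\}.
\]
We call this a \emph{fixed relaxation}, because $F_i$ does not depend on $x$. Gaussian and uniform densities centered at $\beta^i$ are examples. When $m=1$, the kernel $\Q$ is an independence Metropolis--Hastings sampler with arbitrary proposal $F_1$. We consider a state-dependent relaxation in Section~3.4.

Our upper bounds hold for every $G$. Our examples use the graph recommended by \citet{duan}: for a threshold $\kappa>0$ and $d_{ij}=|\log\Pi(\beta^i)-\log\Pi(\beta^j)|$, it is the minimum spanning tree with edge cost $\kappa/(1+\|\beta^i-\beta^j\|)$ if $d_{ij}<\kappa$, and $d_{ij}$ otherwise.

Put $g(x)=F_{\mathbb N(x)}(x)/\Pi(x)$. With $j=\mathbb N(x)$ and $i=\mathbb N(y)$, the accepted part of a jump is
\begin{equation}\label{eq:J}
J(x,dy)=\min\bigg\{\frac{g(x)}{|B(i;r)|},\frac{g(y)}{|B(j;r)|}\bigg\}1\{i\in B(j;r)\}\,\pi(dy).
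\end{equation}
Thus $\Q(x,\cdot)=J(x,\cdot)+\{1-\alpha(x)\}\delta_x$, where $\alpha(x)=J(x,\Theta)$, and $\pi(dx)J(x,dy)$ is symmetric. Given $\mathbb N(x)$, the measure $J(x,\cdot)$ is an increasing function of the scalar $g(x)$. This is the structure that we will use.

\subsection{Measures of Mixing}

For a $\pi$-invariant kernel $\M$, the mixing time and the conductance are
\[
\tm(\M)=\min\Big\{t\ge1:\sup_{x,A}|\M^t(x,A)-\pi(A)|\le\tfrac14\Big\},\qquad
\psi_\M=\inf_{0<\pi(A)\le1/2}\frac{\Phi_\M(A)}{\pi(A)},
\]
where $\Phi_\M(A)=\int_A\M(x,A^c)\pi(dx)$. They satisfy $\tm(\M)\ge1/(4\psi_\M)$ \citep[Section~7.2]{lp}. The spectral gap $\gamma_\M$ is the infimum of $\iint\{f(y)-f(x)\}^2\pi(dx)\M(x,dy)/\{2\operatorname{var}_\pi(f)\}$ over non-constant $f\in L^2(\pi)$.

We also use the \emph{averaging time} $H(\M)$, the smallest $H\le\infty$ such that
\[
\osc(h):=\sup h-\inf h\le H\|h-\M h\|_\infty
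\]
for all bounded measurable $h$. Here $\|\cdot\|_\infty$ is the supremum over all of $\Theta$. Taking $h=\sum_{s<t}\M^sf$ shows that it controls the bias of ergodic averages from every starting point:
\begin{equation}\label{eq:avg}
\bigg|\frac1t\sum_{s=0}^{t-1}\M^sf(x)-\pi(f)\bigg|\le\frac{H(\M)}t,\qquad 0\le f\le1.
\end{equation}

\section{Theoretical Results}

Throughout, let
\[
n=1+m\log(1+wT).
\]
All proofs are in the appendix.

\subsection{Upper Bound on the Slowdown}

\begin{theorem}\label{thm:upper}
Suppose that the relaxation is fixed and $\tm(\K)\le T$. Then $H(\R)\le CnT$. If $\K$ is also reversible, then
\[
\tm(\R)\le CT\{1+m\log(1+wT)\}.
\]
\end{theorem}

The constant does not depend on $p$, $\pi$, $G$, $r$, the samples or the relaxation densities. In particular, $w\le1/(mT)$ costs at most a constant factor.

\begin{remark}
For intuition about the logarithm, consider an independence sampler that accepts only increases in $\Pi/F_1$. Its accepted proposals are record values, and $wT$ independent proposals contain about $\log(wT)$ records. The proof does not rely on this picture, but the example in Section~3.2 is built from it.
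\end{remark}

On an unbounded space, $\tm(\K)$ may be infinite. The following version needs the baseline to mix only from the points that it is likely to visit.

\begin{corollary}\label{cor:start}
Suppose that the relaxation is fixed and $\K$ is reversible. Let $\pi^0$ be an initial distribution, and let $\mathcal X$ be a set on which $\sup_A|\K^T(x,A)-\pi(A)|\le1/8$. Suppose that $\xi\K^s(\mathcal X^c)\le\eta$ for all $s\ge0$ and all $\xi\in\{\pi,\pi^0,F_1,\ldots,F_m\}$, with each $F_i$ restricted to $\Theta$. Then at $t=\lceil CnT\rceil$,
\[
\sup_A|\pi^0\R^t(A)-\pi(A)|\le\tfrac14+4mt^2\eta.
\]
\end{corollary}

For example, suppose that $\sup_A|\K^t(x,A)-\pi(A)|\le W(x)\rho^t$ for some $\rho<1$, and that $\xi\K^sW\le W_0$ for the above $\xi$ and $s$. We can then take $\mathcal X=\{W\le W_0/\eta\}$ and $T=\lceil\log(8W_0/\eta)/\log(1/\rho)\rceil$. Since $T$ is logarithmic in $1/\eta$, the second term can be made negligible.

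\subsection{Larger Conductance with Slower Mixing}

We next show that Theorem~\ref{thm:upper} cannot be improved, even if the jumps are known to remove every bottleneck of the baseline.

\begin{theorem}\label{thm:lower}
For each $r\ge1$ there is a constant $C_r$ with the following property. Let $\kappa>0$, $wT\ge C_r$ and $1\le m\le\exp(\sqrt{wT})$. There exist a posterior on $\mathbb R$, points $\beta^1,\ldots,\beta^m$ and a reversible data-augmentation Gibbs sampler $\K$ such that
\[
\tm(\K)\le30T,\qquad\psi_\K\le\frac1{4T},
\]
while, with the minimum spanning tree and $F_i$ uniform on $(\beta^i-1/2,\beta^i+1/2)$,
\[
\psi_\R\ge\frac w{C_r},\qquad\min\{\tm(\R),H(\R)\}\ge\frac{mT\log(wT)}{C_r}.
\]
\end{theorem}

\begin{remark}
For fixed $w$ and $r$, the conductance rises from order $1/T$ to order one, the largest gain possible for a baseline that mixes in $O(T)$ steps. At the same time, the mixing time suffers the largest loss allowed by Theorem~\ref{thm:upper}. Since $\psi_\R>\psi_\K$, every set that nearly attains $\psi_\K$ has $\Phi_\Q(A)>\Phi_\K(A)$. Hence the hypothesis of \citet[Theorem~2]{duan} holds, and their conclusion about conductance does not carry over to the mixing time of this mixture.
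\end{remark}

\subsection{Non-reversible Baseline}

The bound on $H(\R)$ in Theorem~\ref{thm:upper} covers non-reversible baselines, such as the systematic-scan Gibbs sampler. The mixing time behaves differently. We call $\K$ lazy if $\K=(I+\K')/2$ for a Markov kernel $\K'$.

\begin{theorem}\label{thm:nonrev}
(a) Suppose that the relaxation is fixed, $\K$ is lazy and $\tm(\K)\le T$. Then
\[
\tm(\R)\le C\{nT+n^{2/3}T^{4/3}\}\log(2nT).
\]
(b) Let $m=1$ and $w=1/2$. For every sufficiently large integer $d$, there exist a uniform posterior on an interval, a uniform $F_1$ and a lazy $\K$ such that $\tm(\K)\le Cd^3$ and $\tm(\R)\ge cd^4$.
\end{theorem}

Therefore, the exponent $4/3$ is optimal. The example adapts the idea of \citet{bps} of gluing together cycles with unequal travel times. They obtain the same exponent by changing holding probabilities along a cycle. Here it is produced by one independence sampler, and part (a) shows that no independence sampler gives a larger exponent.

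\subsection{State-dependent Relaxation}

For high-dimensional posteriors, \citet[Section~2.3]{duan} propose a uniform point on a segment through $\beta^i$ parallel to $x-\beta^j$. Take one node at the origin of $\mathbb R^2$ and truncation length $1/2$. The proposal is then $y=\xi x/\|x\|$, with $\xi$ uniform on $(-1/2,1/2)$, and we accept it with probability
\begin{equation}\label{eq:line}
\min\bigg\{1,\frac{\Pi(y)\|y\|}{\Pi(x)\|x\|}\bigg\}1\{\|x\|<1/2\}.
\end{equation}
The polar Jacobian $\|y\|/\|x\|$ does not appear in their displayed formula. We include it because $\pi$ need not be invariant without it, as the uniform distribution on the disc of radius $1/2$ shows.

\begin{theorem}\label{thm:line}
Let $wT\ge50$. There exist a posterior on $\mathbb R^2$ and a reversible $\K$ with $\tm(\K)\le30T$ such that, under the line relaxation \eqref{eq:line},
\[
\min\{\tm(\R),H(\R)\}\ge cT\exp(wT/8).
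\]
\end{theorem}

Thus the general bound $O\{T(1-w)^{-T}\}$ is sharp for this relaxation, up to the constant in the exponent.

\subsection{Guaranteed Acceleration}

Lastly, we consider a baseline that mixes only within modes. We assume (A1) there is a measure $\nu\ll\pi$ of total mass $k\ge1$ such that
\[
\K^T(x,A)\le\nu(A)+\tfrac14\qquad\text{for all }x\text{ and }A.
\]
For example, suppose that every $\K^T(x,\cdot)$ is within total variation distance $1/4$ of some mixture of $k$ distributions $\pi_1,\ldots,\pi_k\ll\pi$. Then (A1) holds with $\nu=\sum_i\pi_i$.

\begin{theorem}\label{thm:local}
Suppose that the relaxation is fixed and (A1) holds. Then
\[
H(\R)\le C\{k+m\log(1+wT)\}\bigg\{T+\min\bigg(\frac1{\gamma_\R},\frac{\sqrt T}{\psi_\R}\bigg)\bigg\}.
\]
If $\K$ is also reversible and positive semidefinite, the same bound holds for $\tm(\R)$.
\end{theorem}

\begin{remark}
The bound is linear in $1/\psi_\R$ and needs no warm start. In the positive semidefinite case, the accelerated chain mixes strictly faster than the baseline whenever the right-hand side is below $1/(4\psi_\K)$. This compares the actual mixing times. The first factor plays the role that the number of states plays in the finite-chain bound of \citet{jerison}. Decomposition theorems \citep{mr,ps,qin} also pass from local to global mixing, but they work through chains on the components and the transitions between them.
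\end{remark}

\section{Discussion}

Our examples are designed to be extreme. In Theorems~\ref{thm:lower} and~\ref{thm:line}, the slow starting points have very small posterior probability. This is unavoidable for a reversible baseline, because $\gamma_\R\ge(1-w)\gamma_\K$. We do not know whether a comparable slowdown occurs for random-walk Metropolis on a smooth log-concave posterior.

We have not optimized the constants. In Theorem~\ref{thm:nonrev}, only the exponent of $T$ is shown to be optimal, and the dependence on $m$ and the logarithmic factors remain open. It would also be useful to identify state-dependent relaxations that keep a polynomial guarantee.

\appendix
\section{Proof of Theorems}

\subsection{Preliminary Lemmas}

Put $\epsilon=1/(200T)$, $\epsilon_0=\epsilon/100$ and $\K_w=(1-w)\K+wI$. Let $(X,Y)$ have distribution $\pi(dx)\R(x,dy)$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms under $\pi$. For a fixed relaxation,
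\begin{equation}\label{eq:diff}
(\R-\K_w)f(x)=w\int\{f(y)-f(x)\}J(x,dy).
\end{equation}
The first lemma applies the regeneration of independence samplers \citep{mty} at each dyadic level of the acceptance rate.

\begin{lemma}\label{lem:class}
For a fixed relaxation, the set $\{w\alpha>\epsilon_0\}$ has a partition $E_1,\ldots,E_N$ with $N\le Cm\log(1+wT)$, and there are probability measures $\nu_l\ll\pi$, such that
\[
J(x,\cdot)\ge\tfrac12\alpha(x)\nu_l\qquad\text{for }x\in E_l.
\]
\end{lemma}

\begin{proof}
The set is empty unless $w>\epsilon_0$. In that case, group its points by $\mathbb N(x)$ and by the integer $s\ge1$ with $2^{-s}<\alpha(x)\le2^{1-s}$. There are at most $m\lceil\log_2(w/\epsilon_0)\rceil\le Cm\log(1+wT)$ nonempty groups. In \eqref{eq:J}, replace $g(x)$ by its infimum over a group. The resulting measure lies below $J(x,\cdot)$ for every $x$ in the group. By dominated convergence, its mass is at least $2^{-s}\ge\alpha(x)/2$. Normalize it to obtain $\nu_l$.
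\end{proof}

The next lemma is the main step. It shows that a function witnessing a large averaging time has a wide band of values that the chain seldom visits or crosses.

\begin{lemma}\label{lem:band}
Assume a fixed relaxation and (A1), and put $n_k=k+m\log(1+wT)$. Let $h$ be bounded with $\|h-\R h\|_\infty\le1$. Either $\osc(h)\le Cn_kT$, or the following holds after adding a constant to $h$ and possibly changing its sign. There is $L\ge2/\epsilon$ with $\osc(h)\le Cn_kL$ such that $V=\pi(h>0)$ lies in $(0,1/2]$ and $D=\{|h|\le L\}$ satisfies
\begin{equation}\label{eq:band}
\pi(D)\le\frac V{\epsilon L},\qquad w\int_D\alpha\,d\pi\le\frac{2V}L,\qquad
\pr\{X,Y\notin D,\ h(X)h(Y)<0\}\le\frac VL.
\end{equation}
In particular, $\pi(h>L)\ge V/2$.
\end{lemma}

\begin{proof}
\textbf{1) Stopping at a jump or at a geometric time.}
Let $\bar\K=\sum_{t\ge1}\epsilon(1-\epsilon)^{t-1}\K_w^t$. Under $\K_w$, the time needed to make $T$ baseline steps has mean at most $2T$. An independent geometric time with parameter $\epsilon$ precedes it with probability at most $2T\epsilon=0.01$. Since (A1) extends to all higher powers of $\K$,
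\begin{equation}\label{eq:bar}
\bar\K(x,A)\le\nu(A)+0.26.
\end{equation}
Write $\R=\K_0+wJ$, where $0\le\K_0=\K_w-w\alpha I\le\K_w$. Define
\[
\mathcal G=\sum_{t\ge0}(1-\epsilon)^t\K_0^t,\qquad\mathcal P=\mathcal G(\epsilon\K_0+wJ),\qquad\mu=\{\epsilon+(1-\epsilon)w\alpha\}\pi.
\]
Since $\mathcal G$ is the inverse of $I-(1-\epsilon)\K_0$ and $\pi\K_0=(1-w\alpha)\pi$, we have
\[
I-\mathcal P=\mathcal G(I-\R),\qquad\mu\mathcal G=\pi,\qquad\mathcal G1\le1/\epsilon.
\]
Hence $\mathcal P$ is a Markov kernel, $\mathcal G(w\alpha)\le1$, and $|h-\mathcal Ph|\le1/\epsilon$.

Let $\lambda=\nu+\sum_l\nu_l$, so that $\lambda\ll\pi$ and $\lambda(\Theta)\le Cn_k$. If $\lambda(A)\le0.01$, Lemma~\ref{lem:class} gives $wJ(x,A)\le0.505\,w\alpha(x)+\epsilon_0$ for every $x$. Using $\epsilon\mathcal G\K_0\le\bar\K$, we obtain
\begin{equation}\label{eq:escape}
\mathcal P(x,A)\le0.27+0.505+0.01<\tfrac45\qquad\text{for all }x,\text{ whenever }\lambda(A)\le0.01.
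\end{equation}

\textbf{2) Choosing the band.}
Let $\bar h$ and $\underline h$ be the essential supremum and infimum of $h$ under $\pi$. Applying \eqref{eq:escape} to the null set $\{h>\bar h\}$ gives $\sup h\le1/\epsilon+\bar h+\frac45(\sup h-\bar h)$. Thus $\sup h\le\bar h+5/\epsilon$, and similarly $\inf h\ge\underline h-5/\epsilon$.

Divide $(\underline h,\bar h)$ into $N_0=\lceil100\lambda(\Theta)\rceil$ open intervals of equal length $40L$. Then $\osc(h)\le40N_0L+10/\epsilon$, so the first alternative holds if $L<2/\epsilon$. Otherwise, choose an interval whose preimage under $h$ has $\lambda$-measure at most $0.01$, and shift $h$ so that this interval is $(-20L,20L)$. Both $\pi(h>0)$ and $\pi(h<0)$ are positive. Choose the sign so that $V\le1/2$.

By \eqref{eq:escape}, $\mathcal P|h|\ge4L$ everywhere. Writing $h_\pm$ for the positive and negative parts of $h$, we get
\begin{equation}\label{eq:gain}
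\mathcal Ph_+-h_+=\tfrac12(\mathcal P|h|-|h|)+\tfrac12(\mathcal Ph-h)\ge L\qquad\text{on }D.
\end{equation}

\textbf{3) Counting crossings.}
As in Tanaka's formula for local time, consider
\[
\ell=\R h_+-h_++1\{h>0\}.
\]
Invariance gives $\pi(\ell)=V$. On $\{h\le0\}$ we have $\ell=\R h_+$. On $\{h>0\}$ we have $\ell=\R h_-+(\R h-h+1)\ge\R h_-$. So $\ell\ge0$, and Markov's inequality gives the third bound in \eqref{eq:band}. Moreover, $\mathcal Ph_+-h_+=\mathcal G(\R h_+-h_+)\le\mathcal G\ell$. By \eqref{eq:gain},
\[
L\mu(D)\le\mu\mathcal G\ell=\pi(\ell)=V,
\]
which gives the first two bounds.
\end{proof}

The last lemma is a form of the known equivalence between averaging, hitting and mixing times of reversible chains \citep{aldous,oliveira,peressousi,ads}. We include a short proof, following the maximal-function argument of \citet{bhp}.

\begin{lemma}\label{lem:rev}
Let $\M$ be reversible and $\max\{1,H(\M)\}\le H<\infty$. If the $L^2(\pi)$ spectrum of $\M$ lies in $[-1+1/(2H),1]$, then $\tm(\M)\le46H$.
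\end{lemma}

\begin{proof}
For each $t$, the self-adjoint operator $f\mapsto\sum_{s<t}\M^s\{f-\pi(f)\}$ has norm at most $2H$ on $L^\infty$, hence also on $L^2$ by duality and interpolation. Every spectral value $z\ge0$ of $\M$ on mean-zero functions therefore has $\sum_{s\ge0}z^s\le2H$. So the spectrum on these functions lies in $[-\rho,\rho]$, with $\rho=1-1/(2H)$.

Fix $f=1_A-\pi(A)$ and $s=\lceil5H\rceil$. For $t\ge2H$, the function $z^t(1-z^2)$ increases on $[0,\rho]$. Telescoping gives
\[
\Big\|\sup_{t\ge s}|\M^tf|\Big\|_2\le\sum_{t\ge s}\|\M^t(I-\M^2)f\|_2\le\frac12\sum_{t\ge s}\rho^t(1-\rho^2)\le\rho^s.
\]
Hence $S=\{\sup_{t\ge s}|\M^tf|\le1/8\}$ has $\pi(S)\ge1-64e^{-5}>1/2$. By \eqref{eq:avg}, from any point the chain hits $S$ within $t_0=\lceil4H\rceil$ steps with probability at least $1/4$. It misses $S$ for $8t_0$ steps with probability at most $(3/4)^8<1/8$. The strong Markov property gives $\|\M^{8t_0+s}f\|_\infty\le1/4$, and $8t_0+s\le46H$.
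\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Condition (A1) holds with $\nu=\pi$. To bound $H(\R)$, it suffices to show that $L\le CT$ in the second alternative of Lemma~\ref{lem:band}. Let
\begin{equation}\label{eq:phi}
\phi=\min(h_+,L)/L=\{h_+-(h-L)_+\}/L.
\end{equation}
The function $\ell$ above is nonnegative with mean $V$, so $\|(I-\R)h_+\|_1\le2V$. The same argument applied to $h-L$ gives $\|(I-\R)(h-L)_+\|_1\le2V$. Therefore $\|(I-\R)\phi\|_1\le4V/L$.

We have $\phi(x)=\phi(y)$ unless $x\in D$, $y\in D$, or $h(x)h(y)<0$. By \eqref{eq:diff}, \eqref{eq:band} and the symmetry of $\pi(dx)J(x,dy)$,
\[
\|(\R-\K_w)\phi\|_1\le2w\int_D\alpha\,d\pi+\frac VL\le\frac{5V}L.
\]
Thus $\|\phi-\K_w\phi\|_1\le9V/L$. Since $\K_w$ is a contraction on $L^1$, it follows that $\|\phi-\bar\K\phi\|_1\le9V/(\epsilon L)$.

On the other hand, \eqref{eq:bar} gives $\bar\K\phi\le V+0.26\le0.76$ everywhere, while $\phi=1$ on a set of probability at least $V/2$. So $0.12V\le9V/(\epsilon L)$, that is, $L\le75/\epsilon$.

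If $\K$ is reversible, interpolation shows that $\K^T$ has norm at most $1/2$ on mean-zero functions in $L^2$. The spectrum of $\K$ is then at least $-2^{-1/T}\ge-1+1/(2T)$, and that of $\R$ is at least $-1+1/(4T)$. Lemma~\ref{lem:rev} applies with $H=CnT$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:start}]
We may assume $\eta\le1/(80T)$, since otherwise the bound exceeds one. Define $\mathcal S(x,\cdot)=\pi$ for $x\notin\mathcal X$, and $\mathcal S(x,\cdot)=\pi(\mathcal X)\delta_x+\pi(\cdot\cap\mathcal X^c)$ for $x\in\mathcal X$. Both $\mathcal S$ and $\tilde\K=\mathcal S\K\mathcal S$ are reversible.

For $x\notin\mathcal X$, we have $\tilde\K(x,\cdot)=\pi$. For $x\in\mathcal X$, let $\mu_x$ be the law at time $T$ of the baseline chain killed on leaving $\mathcal X$, and put $a=1-\mu_x(\Theta)$. An exit by a baseline step is followed by an exact draw from $\pi$, so
\[
\tilde\K^T(x,\cdot)\ge(1-\eta)^{2T}(\mu_x+a\pi).
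\]
Also, $\mu_x(A)\le\min\{\pi(A)+1/8,1-a\}\le(1-a)\{\pi(A)+1/8\}+a(1-a)$. Hence $\mu_x+a\pi$ is within $3/8$ of $\pi$ in total variation, and $\tilde\K^T(x,\cdot)$ is within $3/8+2T\eta\le0.4$. By submultiplicativity, $\tm(\tilde\K)\le7T$. Theorem~\ref{thm:upper} shows that $\tilde\R=w\Q+(1-w)\tilde\K$ mixes by time $t$.

The total variation distance between $\R(x,\cdot)$ and $\tilde\R(x,\cdot)$ is at most $1\{x\notin\mathcal X\}+\K(x,\mathcal X^c)+2\eta$. Since $\R(x,\cdot)\le\K_w(x,\cdot)+\sum_iF_i$, induction gives
\[
\pi^0\R^s\le\pi^0\K_w^s+\sum_{u<s}\sum_{i=1}^mF_i\K_w^u.
\]
The two chains can therefore be coupled for $t$ steps except with probability $\sum_{s<t}\{2(1+ms)+2\}\eta\le4mt^2\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

As in \citet{dp} and \citet{hp}, we reduce mixing to hitting a region that holds almost all the mass, and let the perturbation divert the chain on its way there.

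\begin{proof}
\textbf{1) Construction.}
Put $b=2r+1$, $S=\lfloor\frac14\log_2(wT)\rfloor$ and $n_0=S\lceil m/(r+1)\rceil$. If $C_r$ is large enough, then
\begin{equation}\label{eq:cond}
n_0\ge40,\qquad n_0\exp(-wT2^{-S-2}/b)\le1/10.
\end{equation}
Let $\beta^j=2j$, and call the support of $F_j$ window $j$. Call the windows $1,r+2,2r+3,\ldots$ active. The posterior is supported on the following disjoint blocks, each of which is an interval except for the root.
\begin{itemize}
\item Each active window contains $S$ \emph{entrances}, of lengths $2^{-3},\ldots,2^{-S-2}$. Number them $1,\ldots,n_0$, window by window and by decreasing length within a window.
\item Lane $i$ consists of entrance $i$, then $T$ \emph{road} blocks, then $T$ \emph{net} blocks. The road blocks lie in $(0,1)$, outside all windows. The net blocks lie in the window containing entrance $\min(i+1,n_0)$.
\item One \emph{sticky} block lies in window $1$.
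\item The \emph{root} is a union of $m$ intervals centered at the $\beta^j$, with lengths proportional to $e^{-2\kappa j}$.
\end{itemize}
The net blocks, the sticky block and the root have total length $\eta$, to be chosen small.

Give the sticky block rank $0$, the blocks of lanes $1,\ldots,n_0$ consecutive ranks $1,\ldots,o-1$, and the root rank $o$. Let $v^+=o$ if $v=0$ or $v$ ends a lane, and $v^+=v+1$ for the other $v<o$. Let $U_v$ be uniform on block $v<o$, and let $U_o$ be the equal-weight mixture of the uniform distributions on the $m$ pieces of the root. For large $\Lambda$, define the mixture
\[
\pi\propto TU_0+\sum_{v<o}\Lambda^v\,\frac{U_v+U_{v^+}}2+\Lambda^oU_o.
\]
Let $\K$ draw one of these $o+2$ components given $x$, and then draw a new point from that component. This is a data-augmentation Gibbs sampler, and it is reversible. Since $\log\Pi(\beta^j)=2\kappa j+\text{constant}$, the edge costs are $2\kappa|i-j|$ and the minimum spanning tree is the path $1,\ldots,m$. So $|B(j;r)|\le b$, and the ball of an active node contains no other active node.

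Before normalization, the mass and the density of block $v$ have exact order $\Lambda^v$. As $\Lambda\to\infty$, we have $\pi\to U_o$ and the following limits, uniformly in the starting point. The baseline draws from $(U_v+U_{v^+})/2$ when in block $0<v<o$, and from $U_o$ when in the root. A proposal made from within a window is accepted if it has higher rank, and rejected if it has lower rank. For every $\Lambda$, all proposals from a road block are rejected, because $F_j(x)=0$ there.

\textbf{2) The baseline.}
From the sticky block, $\K$ exits with probability $1/(4T+2)$, and it exits to the root. So $\psi_\K\le1/(4T)$. In the limit, from any point the chain draws from $U_o$ after a time with mean at most $4T+2\le6T$, and keeps this law afterwards. Its distance from $U_o$ at time $30T$ is at most $1/5$. Hence $\tm(\K)\le30T$ for large $\Lambda$.

\textbf{3) Conductance of $\R$.}
Put $0'=1$, $o'=o$, and $v'=v^+$ otherwise. For large $\Lambda$, we have $\R(x,\cdot)\ge aU_{v'}$ on block $v$, with $a=w/(8b)$. This follows from a jump to entrance $1$ when $v=0$, and from a baseline step otherwise. Let $\pi_v$ be the probability of block $v$, and let $\pi(A)\le1/2$. Using $U_{v'}(A)\le\pi(A)/\pi_{v'}$,
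\[
\Phi_\R(A)\ge a\sum_v\pi_vU_v(A)\{1-U_{v'}(A)\}
\ge a\,\pi(A)\bigg(1-\frac1{2\pi_o}-\sum_{v<o}\frac{\pi_v}{\pi_{v'}}\bigg).
\]
The last factor tends to $1/2$. So $\psi_\R\ge w/(24b)$ for large $\Lambda$.

\textbf{4) Mixing time of $\R$.}
Start in entrance $1$. Consider the sequence of blocks visited before the root, in the limit $\Lambda\to\infty$ followed by $\eta\to0$. In this limit, jumps land only in entrances, and we count only those that change the block. The process has three properties.
\begin{enumerate}
\item[(i)] A jump from lane $i$ goes to entrance $i+s$ with probability proportional to $2^{-s}$, where $s$ ranges over an initial segment of the positive integers. Its conditional mean increment is at most $2$.
\item[(ii)] At an entrance, each step moves to the road with probability at least $1/4$, and jumps with probability at most $w/8\le1/16$. So the road is skipped with probability at most $1/5$.
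\item[(iii)] In the net of a lane $i<n_0$, each step jumps with probability at least $w2^{-S-2}/b$. Crossing the net takes at least $T$ steps. By \eqref{eq:cond}, some such net is crossed with probability at most $1/10$.
\end{enumerate}
Let $u=\lfloor n_0/20\rfloor$. By (i) and Markov's inequality, lane $n_0$ is reached within $u$ jumps with probability at most $2u/(n_0-1)<0.11$. By (ii), the road is skipped at $4u/5$ or more of the first $u$ entrances visited with probability at most $1/4$. Outside these two events and the event in (iii), the process travels more than $u/5$ roads before reaching the root. Each road takes at least $T$ steps. So the root is not reached by time $uT/5$ with probability at least $0.54$.

This time does not depend on $\eta$ or $\Lambda$. Choosing $\eta$ small and then $\Lambda$ large, we get $\R^t(x,\text{root})\le1/2$ for all $t\le uT/5$, while $\pi_o\ge0.9$. Thus $\tm(\R)>uT/5$, and \eqref{eq:avg} gives $H(\R)\ge0.4\,uT/5$. Both are at least $cn_0T$.
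\end{proof}

\subsection{Proof of Theorem \ref{thm:nonrev}}

\begin{proof}[Proof of (a)]
Let $1/\delta=C_1\{nT+(nT^2)^{2/3}\}$, with $C_1$ a large universal constant. The constants in $O(\cdot)$ below do not depend on $C_1$. We claim that
\begin{equation}\label{eq:res}
\|\R\varphi-z\varphi\|_\infty>\delta
\end{equation}
for all complex $z$ with $|z|=1$ and all complex $\varphi$ with $\pi(\varphi)=0$ and $\|\varphi\|_\infty=1$. Suppose that this fails, and write $z=e^{i\omega}$ with $|\omega|$ minimal. We will turn $\varphi$ into an approximate eigenfunction of $\K_w$.

\textbf{1) Size and increments of $\varphi$.}
We have $|\varphi|\le\R^t|\varphi|+t\delta$ for all $t$. By Theorem~\ref{thm:upper}, there is an integer $t_0=O(nT)$ with $t_0\ge200H(\R)$. Averaging over $t<t_0$ and using \eqref{eq:avg} gives $\pi(|\varphi|)\ge1-1/200-t_0\delta\ge0.99$. Next,
\[
\mathbb E|\varphi(Y)-z\varphi(X)|^2=2\operatorname{Re}\pi\{\overline{z\varphi}\,(z\varphi-\R\varphi)\}\le2\delta.
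\]
Laziness gives $\R\ge I/4$, so $|1-z|^2\pi(|\varphi|^2)\le8\delta$. Consequently,
\begin{equation}\label{eq:inc}
\omega^2=O(\delta),\qquad\mathbb E|\varphi(Y)-\varphi(X)|^2=O(\delta),\qquad\|\R\varphi-\varphi-i\omega\varphi\|_\infty=O(\delta).
\end{equation}
Use polar coordinates $\rho e^{i\vartheta}$ on $\mathbb C=\mathbb R^2$. Let $\Delta\le1$, and let $\Xi:\mathbb C\to\mathbb C$ have a real derivative that is $O(1)$ and $O(1/\Delta)$-Lipschitz. Taylor's theorem and \eqref{eq:inc} give
\begin{equation}\label{eq:taylor}
\|\R(\Xi\circ\varphi)-\Xi\circ\varphi-\omega(\partial_\vartheta\Xi)\circ\varphi\|_1=O(\delta/\Delta).
\end{equation}

\textbf{2) Flattening $\varphi$ where jumps land.}
With $\nu_l$ from Lemma~\ref{lem:class}, let $\zeta_l=\nu_l(\varphi)$. There are $O(n)$ such points. Set $\Delta=\min(c_0/n,\delta^{1/4}n^{-1/2})$, with $c_0$ a small universal constant. Let $\chi$ increase from $0$ on $[0,1/4]$ to $1$ on $[1/2,\infty)$, and let $q$ be a periodic function of the angle with $q(0)=0$, such that
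\begin{align*}
\chi'(\rho)&\propto\min\big[1,\ \Delta^{-1}\operatorname{dist}\big(\rho,\{|\zeta_l|\}_l\cup(1/4,1/2)^c\big)\big],\\
1-q'(\vartheta)&\propto\min\big[1,\ \Delta^{-1}\operatorname{dist}\big(\vartheta,\{\arg\zeta_l:\zeta_l\ne0\}\big)\big].
\end{align*}
The second distance is taken on the circle. On $(1/4,1/2)$ and on the circle, respectively, the right-hand sides equal one outside a set of length $O(n\Delta)$. Hence $\chi'=O(1)$, $-O(n\Delta)\le q'\le1$, and $|q|=O(n\Delta)$. We take $c_0$ small enough that $|q|\le0.01$. Define
\[
\Psi(\rho e^{i\vartheta})=\chi(\rho)q(\vartheta),\qquad
\Gamma(\rho e^{i\vartheta})=\chi(\rho)e^{i\{\vartheta-q(\vartheta)\}},\qquad\tilde\varphi=\Gamma\circ\varphi.
\]
Both $\Psi$ and $\Gamma$ satisfy the conditions for \eqref{eq:taylor}, and the derivative of $\Gamma$ vanishes at every $\zeta_l$.

Apply \eqref{eq:taylor} to $\Psi$ and integrate against $\pi$. With $\chi$ and $q'$ evaluated at $\varphi$, this gives $|\omega\,\pi(\chi q')|=O(\delta/\Delta)$. Since $|q'|\le q'+O(n\Delta)$, we get $|\omega|\,\pi(\chi|q'|)=O(\delta/\Delta+\sqrt\delta\,n\Delta)$. Now apply \eqref{eq:taylor} to $\Gamma$. Using $\partial_\vartheta\Gamma=i(1-q')\Gamma$, $|\Gamma|=\chi$ and $z=1+i\omega+O(\delta)$, we obtain
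\begin{equation}\label{eq:flat}
\|\R\tilde\varphi-z\tilde\varphi\|_1=O(\delta/\Delta+\sqrt\delta\,n\Delta).
\end{equation}

\textbf{3) Removing the jumps.}
For $x\in E_l$, Jensen's inequality and Lemma~\ref{lem:class} give
\[
\alpha(x)|\varphi(x)-\zeta_l|^2\le2\int|\varphi(y)-\varphi(x)|^2J(x,dy).
\]
Also $|\Gamma(\zeta)-\Gamma(\zeta_l)|=O(|\zeta-\zeta_l|^2/\Delta)$ for all $\zeta$. Applying this at $\varphi(x)$ and $\varphi(y)$ yields
\[
\int|\tilde\varphi(y)-\tilde\varphi(x)|J(x,dy)=O(1/\Delta)\int|\varphi(y)-\varphi(x)|^2J(x,dy).
\]
Outside the sets $E_l$, we have $w\alpha\le\epsilon_0$. By \eqref{eq:diff}, \eqref{eq:inc}, \eqref{eq:flat} and the choice of $\Delta$,
\[
\|\K_w\tilde\varphi-z\tilde\varphi\|_1\le2\epsilon_0+O(n\delta+n^{1/2}\delta^{3/4})\le3\epsilon_0
\]
when $C_1$ is large.

For $|\zeta|\le1$ we have $|\Gamma(\zeta)-\zeta|\le1-|\zeta|+0.01$, so $\|\tilde\varphi-\varphi\|_1\le0.02$. Hence $|\pi(\tilde\varphi)|\le0.02$ and $\|\tilde\varphi\|_1\ge0.97$, and
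\[
\|\K_w^{8T}\tilde\varphi\|_1\ge0.97-24T\epsilon_0>0.96.
\]
By Hoeffding's inequality, $8T$ steps of $\K_w$ contain fewer than $T$ baseline steps with probability at most $e^{-9/4}<0.11$. Therefore $\|\K_w^{8T}\tilde\varphi\|_\infty\le0.02+2(0.25+0.11)=0.74$. This contradiction proves \eqref{eq:res}.

\textbf{4) From the resolvent to mixing.}
View $\R$ as a contraction on the Banach space of bounded mean-zero functions. A spectral value on the unit circle would be a boundary point of the spectrum, hence an approximate eigenvalue, which \eqref{eq:res} excludes. So $\|(z-\R)^{-1}\|\le1/\delta$ for $|z|=1$. By the Neumann series, the resolvent exists and has norm at most $2/\delta$ for $1-\delta/2\le|z|\le1$. Cauchy's formula on the inner circle gives $\|\R^t\|\le(2/\delta)(1-\delta/2)^t$, which proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Take states $(\sigma,a)$, with lane $\sigma\in\{0,1,d\}$ and integer position $0\le a<d^2+\sigma$. Represent the states by adjacent intervals of length $1/3$, and let $\pi$ be uniform on their union. Arrange the three intervals with $a=0$ next to each other, and let $F_1$ be uniform on them.

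The kernel $\K'$ increases $a$ by one, or returns it to $0$ at the end of the lane. On a return, it redraws $\sigma$ uniformly with probability $1/d$. It then draws a uniform point in the new interval. The transition matrix between states is doubly stochastic, so $\K=(I+\K')/2$ preserves $\pi$. The jump $\Q$ redraws $\sigma$ uniformly when $a=0$, and is rejected otherwise.

\textbf{1) The baseline.}
Fix states $(\sigma,a)$ and $(\sigma',a')$. Consider paths of $\K'$ that finish the current lap, make $k_1,\ldots,k_5$ full laps in lanes $\sigma,1,d,0,\sigma'$ respectively, and then make $a'$ steps in lane $\sigma'$. Require redraws exactly at the four boundaries between these five groups.

Choose any $k_1,k_5\in\{1,\ldots,d\}$. As $k_2,k_3$ range over $\{1,\ldots,d\}$, the number $k_2+dk_3$ covers all residues modulo $d^2$. The part of the path outside the fourth group has length at most $(4d+2)(d^2+d)\le12d^3$. We can therefore choose $k_2,k_3$ and $k_4\ge1$ so that the total length is $20d^3$. This gives $d^2$ disjoint events, each of probability at least $(3d)^{-4}(1-1/d)^{20d+1}\ge c/d^4$. Thus $(\K')^{20d^3}(x,\cdot)\ge c\pi$ for all $x$. By Doeblin's argument, $\K'$ and its lazy version mix in $O(d^3)$ steps.

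\textbf{2) The accelerated chain.}
Start at $a=0$. Let $\sigma_i$ be the lane in which the $i$th lap leaves position $0$, and put $\tilde\sigma_i=\sigma_i-(1+d)/3$. Between laps, the lane is redrawn uniformly with a fixed probability $p_0\ge1/2$, and is kept otherwise. Hence $\sum_{i\le k}\tilde\sigma_i+(1/p_0-1)\tilde\sigma_k$ is a martingale whose initial value and increments are $O(d)$. Doob's inequality gives
\[
\mathbb E\max_{k\le t/d^2}\Big(\sum_{i\le k}\tilde\sigma_i\Big)^2=O(t+d^2).
\]
The position at time $t$ is $N_t-\sum_{i\le k_t}(d^2+\sigma_i)$, where $N_t\sim\text{Binomial}(t,1/4)$ counts the steps of $\K'$ and $k_t\le t/d^2$ counts completed laps. With probability at least $3/4$, the position is therefore within $C\sqrt{t+d^2}$ of $t/4$ modulo $d^2+(1+d)/3$. This event has probability $O(\sqrt{t+d^2}/d^2)$ under $\pi$, which is below $1/4$ for $t\le cd^4$ and large $d$.
\end{proof}

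\subsection{Proof of Theorem \ref{thm:line}}

\begin{proof}
Write $x=\xi v$, with $\xi\ne0$ real and $v$ on a half circle. In these coordinates the posterior density is $\Pi(x)|\xi|$. So \eqref{eq:line} keeps $v$ and updates $\xi$ by an independence sampler with uniform proposal on $(-1/2,1/2)$.

Divide the half circle into $n_0=\lfloor e^{wT/8}/10\rfloor$ arcs, and treat each product of $(-1/2,1/2)$ with an arc as an active window. Repeat the construction for Theorem~\ref{thm:lower} with $S=b=1$. Each interval is replaced by the product of an arc with an interval of the same length avoiding $\xi=0$. The roads lie in $\{\xi>1/2\}$, and uniform distributions are taken in the coordinates $(\xi,v)$. Condition \eqref{eq:cond} holds because $wT\ge50$. Steps 2 and 4 of that proof apply unchanged, and give $\tm(\K)\le30T$ and the lower bound $cn_0T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

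\begin{proof}
We bound $L$ in the second alternative of Lemma~\ref{lem:band}, with $\phi$ as in \eqref{eq:phi}. The function $\Psi(s)=\int_0^s\min(t_+,L)\,dt$ is convex with a $1$-Lipschitz derivative, so
\[
\tfrac12\{\Psi'(s')-\Psi'(s)\}^2\le\Psi(s')-\Psi(s)-\Psi'(s)(s'-s).
\]
Put $s=h(X)$ and $s'=h(Y)$, and take expectations. The right-hand side becomes $L\pi\{\phi\,(h-\R h)\}\le LV$. Hence
\[
\mathbb E\{\phi(Y)-\phi(X)\}^2\le2V/L.
\]
Since $\operatorname{var}_\pi(\phi)\ge\pi(\phi=0)\pi(\phi=1)\ge V/4$, we get $L\le4/\gamma_\R$.

By \eqref{eq:band}, $\pr\{\phi(X)\ne\phi(Y)\}\le3V/(\epsilon L)$. For $0<s<1$, the set $\{\phi>s\}$ has probability between $V/2$ and $1/2$. Using $\Phi_\R(A)=\Phi_\R(A^c)$ and the Cauchy--Schwarz inequality,
\[
\psi_\R V\le2\int_0^1\Phi_\R(\phi>s)\,ds=\mathbb E|\phi(Y)-\phi(X)|\le\sqrt{6/\epsilon}\;\frac VL.
\]
Thus $L\le C\sqrt T/\psi_\R$, which proves the bound on $H(\R)$. If $\K$ is reversible and positive semidefinite, the spectrum of $\R$ lies in $[-1/2,1]$, and Lemma~\ref{lem:rev} gives the bound on $\tm(\R)$.
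\end{proof}

\begin{thebibliography}{99}

\bibitem[Aldous(1982)]{aldous}
Aldous, D.~J. (1982). Some Inequalities for Reversible Markov Chains. {\em Journal of the London Mathematical Society\/} 25, 564--576.

\bibitem[Anderson et~al.(2018)]{ads}
Anderson, R.~M., H.~Duanmu, and A.~Smith (2018). Mixing Times and Hitting Times for General Markov Processes. arXiv:1810.06087.

\bibitem[Basu et~al.(2017)]{bhp}
Basu, R., J.~Hermon, and Y.~Peres (2017). Characterization of Cutoff for Reversible Markov Chains. {\em The Annals of Probability\/} 45, 1448--1487.

\bibitem[Boczkowski et~al.(2018)]{bps}
Boczkowski, L., Y.~Peres, and P.~Sousi (2018). Sensitivity of Mixing Times in Eulerian Digraphs. {\em SIAM Journal on Discrete Mathematics\/} 32, 624--655.

\bibitem[Choi and Wang(2025)]{cw}
Choi, M.~C.~H. and Y.~Wang (2025). Group-Averaged Markov Chains: Mixing Improvement. arXiv:2509.02996.

\bibitem[Ding and Peres(2013)]{dp}
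Ding, J. and Y.~Peres (2013). Sensitivity of Mixing Times. {\em Electronic Communications in Probability\/} 18.

\bibitem[Duan and Bhattacharya(2024)]{duan}
Duan, L.~L. and A.~Bhattacharya (2024). Graph-accelerated Markov Chain Monte Carlo using Approximate Samples. arXiv:2401.14186.

\bibitem[Gabri\'e et~al.(2022)]{gabrie}
Gabri\'e, M., G.~M. Rotskoff, and E.~Vanden-Eijnden (2022). Adaptive Monte Carlo Augmented with Normalizing Flows. {\em Proceedings of the National Academy of Sciences\/} 119, e2109420119.

\bibitem[Hermon and Peres(2018)]{hp}
Hermon, J. and Y.~Peres (2018). On Sensitivity of Mixing Times and Cutoff. {\em Electronic Journal of Probability\/} 23.

\bibitem[Jerison(2013)]{jerison}
Jerison, D. (2013). General Mixing Time Bounds for Finite Markov Chains via the Absolute Spectral Gap. arXiv:1310.8021.

\bibitem[Levin and Peres(2017)]{lp}
Levin, D.~A. and Y.~Peres (2017). {\em Markov Chains and Mixing Times\/} (2nd ed.). American Mathematical Society.

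\bibitem[Lov\'asz and Simonovits(1993)]{ls}
Lov\'asz, L. and M.~Simonovits (1993). Random Walks in a Convex Body and an Improved Volume Algorithm. {\em Random Structures and Algorithms\/} 4, 359--412.

\bibitem[Madras and Randall(2002)]{mr}
Madras, N. and D.~Randall (2002). Markov Chain Decomposition for Convergence Rate Analysis. {\em The Annals of Applied Probability\/} 12, 581--606.

\bibitem[Mykland et~al.(1995)]{mty}
Mykland, P., L.~Tierney, and B.~Yu (1995). Regeneration in Markov Chain Samplers. {\em Journal of the American Statistical Association\/} 90, 233--241.

\bibitem[Oliveira(2012)]{oliveira}
Oliveira, R.~I. (2012). Mixing and Hitting Times for Finite Markov Chains. {\em Electronic Journal of Probability\/} 17.

\bibitem[Peres and Sousi(2015)]{peressousi}
Peres, Y. and P.~Sousi (2015). Mixing Times Are Hitting Times of Large Sets. {\em Journal of Theoretical Probability\/} 28, 488--519.

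\bibitem[Pillai and Smith(2015)]{ps}
Pillai, N.~S. and A.~Smith (2015). Elementary Bounds on Mixing Times for Decomposable Markov Chains. arXiv:1507.04028.

\bibitem[Qin(2026)]{qin}
Qin, Q. (2026). Decomposition Bounds for MCMC with Mixture Targets: Multimodality and Heavy-Tailedness. arXiv:2611.20513.

\bibitem[Roberts and Rosenthal(1997)]{rr}
Roberts, G.~O. and J.~S. Rosenthal (1997). Geometric Ergodicity and Hybrid Markov Chains. {\em Electronic Communications in Probability\/} 2, 13--25.

\bibitem[Samsonov et~al.(2022)]{samsonov}
Samsonov, S., E.~Lagutin, M.~Gabri\'e, A.~Durmus, A.~Naumov, and E.~Moulines (2022). Local-Global MCMC Kernels: The Best of Both Worlds. In {\em Advances in Neural Information Processing Systems}, Volume~35.

\bibitem[Tierney(1994)]{tierney}
Tierney, L. (1994). Markov Chains for Exploring Posterior Distributions. {\em The Annals of Statistics\/} 22, 1701--1728.

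\end{thebibliography}
\end{document}
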